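# Optimality of Motif Counts in the Hard Phase of the Stochastic Block Model with Many Communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carpentier, Giraud and Verzelen located the threshold below which low-degree polynomials fail to recover the communities of the Stochastic Block Model (SBM), including when there are more than $\sqrt n$ communities. Below this threshold, motif counts keep a small correlation with the communities. We ask whether an efficient algorithm can keep more. Assuming only that *exact* recovery is hard for polynomial-size circuits, we obtain two results.

1. Polynomials of constant degree estimate any function of boundedly many labels as well as any polynomial-size circuit, up to an error $n^{-C}$. The proof is an unconditional reduction, which turns a better estimator into an exact recovery algorithm on $n^{1+\epsilon}$ nodes.
2. We determine the best achievable correlation, the number of nodes of one community that can be found, and the computational threshold for detection.

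In particular, hardness of recovery determines the detection threshold, although the two thresholds differ. The optimal test may count large cliques rather than triangles.

## 1 Introduction

In the model $\mathrm{SBM}(n,K,q,\lambda)$, each of $n$ nodes receives an independent uniform label $z_i\in[K]$. Given the labels, the edges are independent. They appear with probability $p=q+\lambda$ inside a community and $q$ between communities. For fixed $K$, efficient recovery is predicted to stop at the Kesten–Stigum threshold [DKMZ11]. Chin, Mossel, Sohn and Wein [CMSW25] showed that this prediction fails in sparse graphs when $K\gg\sqrt n$.

Carpentier, Giraud and Verzelen [CGV25] then treated all densities. Expressed as a number of nodes, their threshold is
$$n_c=\inf_{r\ge1}\Big(\frac K{\lambda^r}+\frac{K^2q^r}{\lambda^{2r}}\Big).\tag{1}$$
For $K\geq\sqrt n$ and $q\asymp n^{-\alpha}$, counting a suitable motif recovers the communities when $n$ is polynomially larger than $n_c$. When $n$ is below $n_c$ by a poly-logarithmic factor, low-degree polynomials fail. Recovery is conjectured to be hard there.

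The lower bound of [CGV25] says more than is needed. To rule out the estimation of $x_{12}=\mathbf 1\{z_1=z_2\}-1/K$, it is enough to prove $\mathbb E[fx_{12}]^2/\mathbb E[f^2]=o(1/K)$. They obtain $O(1/n)$, and their proof indicates which motifs carry the remaining correlation. This raises two questions.

- **Q1:** Is this finer picture specific to polynomials? Could an efficient algorithm beat all motif counts and still fall far short of recovery?
- **Q2:** What can be learned efficiently in the hard phase? Can we detect the communities, or exhibit a few nodes from one of them?

### 1.1 Main contributions

Throughout, "efficient" means computable by polynomial-size circuits.

**Contribution 1: Beating motif counts is as hard as exact recovery.** Theorem 3 in Appendix A makes the following statement precise. It holds for every $2\le K\le n$, provided that $p$ and $q$ are at least inverse-polynomially far from $0$ and $1$.

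**Theorem 1 (Informal).** *Fix $\epsilon,C>0$ and an integer $m$. There is a constant $D$ with the following property. Suppose that exact recovery is hard with $n^{1+\epsilon}$ nodes and parameters $K,q,\lambda$. Then, with $n$ nodes, for any bounded function of $m$ labels, no efficient estimator improves by $n^{-C}$ on the mean squared error of the best combination of motifs with at most $D$ nodes.*

The constant $D$ does not depend on the running time of the competing estimator.

**Contribution 2: Sharp limits in the hard phase.** Fix $\kappa,\alpha\in(0,1)$ and $\beta>0$, and consider
$$K\asymp n^\kappa,\qquad q\asymp n^{-\alpha},\qquad\lambda\asymp n^{-\beta}.\tag{2}$$
Then $n$ is polynomially smaller than $n_c$ exactly when
$$\beta>\beta_c:=\max\Big\{\alpha(1-\kappa),\ \frac{1+\alpha}2-\kappa\Big\}.$$
Theorems 5–7 in Appendix B answer Q2.

**Theorem 2 (Informal).** *Let $\beta>\beta_c$, and suppose that exact recovery is hard.*

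1. *The best efficient squared correlation with $x_{12}$ has order $n^{\gamma^*-2}$ for an explicit $\gamma^*<1$. One motif count attains this order.*
2. *Let $\beta<\alpha/2$ and $m^*=\alpha\kappa/(\beta-\beta_c)$. No efficient algorithm finds $m>m^*$ nodes of one community. One can find $m<m^*$ such nodes whenever $m/\alpha$ is an integer and $m\geq1+2/\alpha$.*
3. *The SBM can be efficiently distinguished from an Erdős–Rényi graph of the same density if $\beta<\beta_d$, and cannot if $\beta>\beta_d$, where*
$$\beta_d=\max_{3\le v\le e\le\binom v2}\frac{\kappa+(1-\kappa)v-\frac12(v-\alpha e)_+}{e}\ >\ \beta_c.\tag{3}$$

For example, take $(\kappa,\alpha,\beta)=(0.8,\,0.5,\,0.13)$. Then 13 nodes of one community can be found in polynomial time, while finding 14 is as hard as exact recovery.

For $(\kappa,\alpha)=(0.9,\,0.2)$, we have $\beta_c=1/50$ and $\beta_d=2/55$. The maximum in (3) is attained by the clique on 11 nodes, whereas the triangle term equals $0$.

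**Earlier work.** The estimation lower bounds of [SW22, SW25, CMSW25, CGGV25, CGV25, FS26] are unconditional, but they concern polynomials only. The papers [DHSS25, Li26] derive hardness of recovery from low-degree conjectures for detection. We argue in the opposite direction and assume no low-degree conjecture.

The closest result is due to Nagda and Raghavendra [NR25], building on Hirahara and Shimizu [HS24]. Under the planted clique hypothesis, they prove that no efficient *test* beats the low-degree advantage. We borrow two of their ideas: subtract the low-degree part of the algorithm, and damp the remainder by subsampling nodes. Their argument uses the Fourier basis of a product null distribution, and it assumes that detection is hard. Estimation has no null distribution, and here detection is easy near $\beta_c$. To our knowledge, Theorem 1 is the first result of this kind for the low-degree mean squared error.

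Triangle counts are used to test block models in [RSWY22, CMSW25]. Balanced motifs are used to detect a single dense subgraph in [DMW23].

**Open questions.**

**Question 1.** Can $n^{1+\epsilon}$ be replaced by $(1+\epsilon)n$, with $D$ of order $\log n$?

**Question 2.** How many nodes of one community can be found efficiently for parameters not covered by item 2 of Theorem 2?

### 1.2 Proof technique, insights, and limitation

#### 1.2.1 The reduction

Let $f$ be efficient, and let $g$ be $f$ minus its projection on low-degree polynomials. We expand $g=\sum_Sg_S$, where $g_S$ depends on the edges *and the hidden labels* inside the node set $S$. We must show that the components with small $|S|$ are negligible. This does not follow from the definition of $g$, since these components are not functions of the graph.

With slightly more nodes, however, we can estimate them. Averaging $g$ over subgraphs that contain $S$ damps the higher components. At a suitable level $|S|=k$, this estimates $g_S$ with small relative error.

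If $g_S$ depended substantially on the labels, its estimate would distinguish two labelings of $S$. Such a test yields exact recovery. Hardness therefore forces $g_S$ to be close to a function of the edges inside $S$, which is a low-degree polynomial. An induction on $k$ then contradicts the orthogonality of $g$ to these polynomials.

#### 1.2.2 From the reduction to thresholds

It remains to compute low-degree projections, for which we use the almost orthonormal basis of [CGGV25, CGV25]. For detection, we interpolate between the two models. The derivative of the acceptance probability of a test is its correlation with the score of the joint law of labels and edges. This score is a sum of functions of two nodes, so the reduction applies to it.

#### 1.2.3 Limitation

We do not prove that exact recovery is hard. The reduction is non-uniform, so the assumption must be made for circuits. It also says nothing within a constant factor of $n_c$.

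### 1.3 Organisation and notation

Appendix A states the reduction, and Appendix B states its consequences. Appendices C–E contain the proofs.

We write $A$ for the adjacency matrix and $A[S]$ for the graph induced on $S$. We set
$$X_{ij}=\mathbf 1\{z_i=z_j\},\quad x_{ij}=X_{ij}-1/K,\quad Q_{ij}=q+\lambda X_{ij},\quad Y_{ij}=A_{ij}-q.$$
For an edge set $G$, we denote by $V(G)$ its set of endpoints and put $Y_G=\prod_{ij\in G}Y_{ij}$. The products $X_G$ and $Q_G$ are defined in the same way. Norms and inner products are those of $L^2(\mathbb P)$. Constants in $\lesssim$ and $\asymp$ may depend on $D$, $m$ and the constants in (2).

## References

- [CGGV25] A. Carpentier, S. M. Giancola, C. Giraud, N. Verzelen. Low-degree lower bounds via almost orthonormal bases. Preprint, 2025.
- [CGV25] A. Carpentier, C. Giraud, N. Verzelen. Phase transition for stochastic block model with more than $\sqrt n$ communities. arXiv:2509.15822.
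- [CMSW25] B. Chin, E. Mossel, Y. Sohn, A. S. Wein. Stochastic block models with many communities and the Kesten–Stigum bound. COLT 2025.
- [DHSS25] J. Ding, Y. Hua, L. Slot, D. Steurer. Low degree conjecture implies sharp computational thresholds in stochastic block model. arXiv:2502.15024.
- [DKMZ11] A. Decelle, F. Krzakala, C. Moore, L. Zdeborová. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. Phys. Rev. E 84, 2011.
- [DMW23] A. Dhawan, C. Mao, A. S. Wein. Detection of dense subhypergraphs by low-degree polynomials. arXiv:2304.08135.
- [FS26] D. Fu, Y. Sohn. Low-degree estimation thresholds in planted hypergraphs and tensor PCA. arXiv:2605.30113.
- [HS24] S. Hirahara, N. Shimizu. Planted clique conjectures are equivalent. STOC 2024.
- [JN91] S. Janson, K. Nowicki. The asymptotic distributions of generalized U-statistics with applications to random graphs. Probab. Theory Related Fields 90, 1991.
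- [Li26] Z. Li. Algorithmic contiguity from low-degree heuristic II: predicting detection-recovery gaps. arXiv:2604.17410.
- [NR25] A. Nagda, P. Raghavendra. On optimal distinguishers for planted clique. arXiv:2505.01990.
- [RSWY22] C. Rush, F. Skerman, A. S. Wein, D. Yang. Is it easier to count communities than find them? arXiv:2212.10872.
- [RV86] A. Ruciński, A. Vince. Strongly balanced graphs and random graphs. J. Graph Theory 10, 1986.
- [SW22] T. Schramm, A. S. Wein. Computational barriers to estimation from low-degree polynomials. Ann. Statist. 50, 2022.
- [SW25] Y. Sohn, A. S. Wein. Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407.

## Appendix A. Optimality of low-degree polynomials

### A.1 Setting

For $S\subset[n]$, let $\mathcal F_S$ be the $\sigma$-field generated by $z_S$ and $A[S]$. We use two families of spaces.

- $\mathcal H_m$ is the span of the $\mathcal F_S$-measurable variables with $|S|\le m$. These are the targets.
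- $\mathcal P_D$ is the span of the functions of $A[S]$ with $|S|\le D$. These are the combinations of motifs with at most $D$ nodes.

We put $\mathcal P_{-1}=\{0\}$ and write $\Pi_D$ for the orthogonal projection on $\mathcal P_D$. The space $\mathcal P_D$ contains all polynomials of degree at most $D/2$, and its elements have degree at most $\binom D2$.

Circuits are Boolean, and real outputs are written in fixed-point binary. Exact recovery means outputting the true partition of the nodes. All our performance criteria are expectations, so random bits can be fixed and it suffices to consider deterministic circuits.

### A.2 The reduction

**Theorem 3.** *There is a numerical constant $c$ such that the following holds. Let $2\le K\le n$, $b\geq1$ and $p,q\in[n^{-b},1-n^{-b}]$. Let $1\le D\le n$, $M$ and $N\geq2$ be positive integers such that*
$$\theta:=\frac{1000(D+1)}M\le\frac15,\qquad N\geq400\,D^3Mn\log N.$$
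*Let $f(A)\in[-1,1]$ be computed by a circuit of size $s$ on graphs with $n$ nodes. Then at least one of the following holds.*

*(i) A circuit of size $sN^{cbD^2}$ achieves exact recovery in $\mathrm{SBM}(N,K,q,\lambda)$ with probability at least $1-1/N$.*

*(ii) In $\mathrm{SBM}(n,K,q,\lambda)$, for every $m\le D$ and $T\in\mathcal H_m$,*
$$\big|\mathbb E[f\,(T-\Pi_DT)]\big|\le2\,\theta^{(D+1-m)/2}\,\|T\|.$$

**Remarks.**

- The conditional expectation $\mathbb E[T|A]$ is characterized by its residual being orthogonal to all functions of $A$. Item (ii) says that $\Pi_DT$ plays this role for efficient functions.
- With $D$ and $M$ of order $\log n$, one obtains an inverse-polynomial error using only $N=O(n\log^5n)$ nodes. The circuit in (i) then has quasi-polynomial size.

### A.3 The hardness assumption

We now assume (2). Define $\delta$ by
$$1+\delta=\min_{r\geq1}\max\{\kappa+\beta r,\ 2\kappa+(2\beta-\alpha)r\},\tag{4}$$
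so that $n_c\asymp n^{1+\delta}$. We have $\delta>0$ exactly when $\beta$ exceeds
$$\max_{r\geq1}\min\Big\{\frac{1-\kappa}r,\ \frac\alpha2+\frac{1-2\kappa}{2r}\Big\}=\beta_c.\tag{5}$$
The two terms cross at $r=1/\alpha$. The maximum is attained there if $\kappa\geq1/2$, and at $r=1$ otherwise.

**Hypothesis (H).** *There is $\epsilon>0$ such that, for every $a>0$ and all large $n$, no circuit of size $n^a$ achieves exact recovery in $\mathrm{SBM}(N,K,q,\lambda)$ with probability at least $1-1/N$, where $N=\lceil n^{1+\epsilon}\rceil$.*

For $\epsilon<\delta$, the larger model is still polynomially below the threshold (1). So, when $\beta>\beta_c$, (H) is a weak form of the conjectured hardness, stated for circuits.

For $t\in[0,1]$, let $\mathbb P_t$ be the law $\mathrm{SBM}(n,K,q_t,t\lambda)$ with $q_t=q+(1-t)\lambda/K$. Thus $\mathbb P_1$ is our model, and under $\mathbb P_0$ the graph is Erdős–Rényi with the same density $q_0$.

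**Corollary 4.** *Assume (H), and fix $m$ and $C$. For every large enough constant $D$, every $a>0$ and all large $n$,*
$$\big|\mathbb E_t[f\,(T-\Pi_DT)]\big|\le n^{-C}\|T\|$$
*for all $t\in[0,1]$, all $T\in\mathcal H_m$ and all $[-1,1]$-valued circuits $f$ of size $n^a$. The projection and the norm are taken under $\mathbb P_t$.*

*Proof.* In a sample of $\mathrm{SBM}(N,K,q,\lambda)$, keep each entry with probability $t$, and otherwise replace it by an independent Bernoulli$(q_0)$ variable. This gives $\mathrm{SBM}(N,K,q_t,t\lambda)$ with the same labels. These random choices can be fixed in a recovery circuit without lowering its success probability. Hence (H) excludes item (i) of Theorem 3 for all $t$ simultaneously. Apply the theorem with $b=1$ and $M=\lceil n^{\epsilon/2}\rceil$. ∎

## Appendix B. Sharp limits in the hard phase

In this appendix we assume (2) and $\beta>\beta_c$. For integers $v\geq2$ and $v-1\le e\le\binom v2$, define
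$$\gamma(v,e)=\min\{\kappa+(1-\kappa)v-\beta e,\ \ 2\kappa+(1-2\kappa)v-(2\beta-\alpha)e\}.$$
Taking $r=e/(v-1)$ in (4) gives
$$\gamma(v,e)\le1-\delta(v-1).\tag{6}$$
Hence the maxima $\gamma^*=\max\gamma(v,e)$ and $\gamma^\circ=\max_{e\geq v}\gamma(v,e)$ are attained, and $\gamma^*\le1-\delta$.

### B.1 Membership estimation

Let $\mathrm{MMSE}_D=\|x_{12}-\Pi_Dx_{12}\|^2$.

**Theorem 5.** *Fix $C>0$. For every large enough constant $D$,*
$$\mathbb E[x_{12}^2]-\mathrm{MMSE}_D\asymp n^{\gamma^*-2},$$
*and a single centered and rescaled motif count achieves a gain of this order. Under (H), every efficient estimator $f$ satisfies, for large $n$,*
$$\mathbb E[(f-x_{12})^2]\geq\mathrm{MMSE}_D-n^{-C}.$$

Taking $C>2-\gamma^*$ shows that motif counts achieve the optimal gain up to a factor $1+o(1)$. In particular, the $O(1/n)$ bound of [CGV25] extends to all efficient estimators.

Moreover, $\gamma^*\to1$ as $\beta\downarrow\beta_c$. To see this, take $(v,e)=(2,1)$ if $\kappa\le1/2$, and otherwise take $e$ arbitrarily close to $(v-1)/\alpha$. So $1/n$ is the critical scale of the squared correlation.

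### B.2 Finding nodes of one community

**Theorem 6.** *Suppose that $\beta_c<\beta<\alpha/2$, and let $m^*=\alpha\kappa/(\beta-\beta_c)$. Fix an integer $m$.*

1. *Under (H), if $m>m^*$, every efficient algorithm outputs $m$ distinct nodes with equal labels with probability $o(1)$.*
2. *If $1+2/\alpha\le m<m^*$ and $m/\alpha$ is an integer, a randomized polynomial-time algorithm outputs $m$ such nodes with probability $1-o(1)$.*

This range of $\beta$ is non-empty exactly when $\kappa>1/2$.

### B.3 Detection

**Theorem 7.** *The maximum in (3) is attained, and $\beta_d>\beta_c$.*

1. *Under (H), if $\beta>\beta_d$, every efficient test $f\in\{0,1\}$ satisfies $|\mathbb E_1f-\mathbb E_0f|\lesssim n^{\gamma^\circ/2}=o(1)$.*
2. *If $\beta_c<\beta<\beta_d$, thresholding one motif count distinguishes $\mathbb P_1$ from $\mathbb P_0$ with error $o(1)$.*

## Appendix C. Proof of Theorem 3

All constants in this appendix are numerical.

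### C.1 Decomposition over node sets

The fields $\mathcal F_S$ and $\mathcal F_U$ are independent given $\mathcal F_{S\cap U}$. Conditioning successively on them therefore amounts to conditioning on $\mathcal F_{S\cap U}$. This gives a Hoeffding decomposition, as for generalized U-statistics [JN91]:
$$g=\sum_{S\subset[n]}g_S,\qquad g_S=\sum_{U\subset S}(-1)^{|S\setminus U|}\,\mathbb E[g|\mathcal F_U].$$
The component $g_S$ is $\mathcal F_S$-measurable, and $\mathbb E[g_S|\mathcal F_U]=0$ unless $S\subset U$. The maps $g\mapsto g_S$ are mutually orthogonal projections. We write
$$g_{(k)}=\sum_{|S|=k}g_S,\qquad w_k(g)=\|g_{(k)}\|^2.$$
Elements of $\mathcal H_m$, and hence of $\mathcal P_m$, have no component above level $m$. For $g\ne0$, we call $k$ a *dominant level* if it maximizes $j\mapsto\theta^jw_j(g)$.

### C.2 Tests on a few labels give exact recovery

Let $S\subset[n]$ with $|S|=k\le D$, and let $W=[n]\times[M]$ be a set of new nodes. Consider the SBM on $S\sqcup W$. A *probe* is a $\{0,1\}$-valued circuit $\tau$ on this graph that does not read $A[S]$. Set
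$$\psi(\zeta)=\mathbb P(\tau=1\,|\,z_S=\zeta).$$
The *advantage* of the probe is $\max\psi-\min\psi$.

**Lemma 8.** *A probe of size $s'$ and advantage at least $1/2$ yields a circuit of size $s'N^{O(D)}$ that achieves exact recovery on $N$ nodes with probability at least $1-1/N$.*

*Proof.* Changing one coordinate at a time, we find $\zeta,\zeta'$ that differ in a single coordinate, say the first, and satisfy $|\psi(\zeta)-\psi(\zeta')|\geq1/(2D)$.

Choose $\lfloor N/(Mn)\rfloor$ disjoint blocks of $Mn$ nodes. For each tuple $u$ of $k$ distinct nodes, at least $300D^3\log N$ blocks avoid $u$. Run the probe with $u$ as $S$ and each of these blocks as $W$. Let $\hat\psi(u)$ be the average output.

Given $z_u$, the outputs are independent with mean $\psi(z_u)$. By Hoeffding's inequality and a union bound, with probability at least $1-2N^{-5D}$,
$$|\hat\psi(u)-\psi(z_u)|\le1/(10D)\quad\text{for all }u.$$
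Since $N/K\geq400D^3\log N$, a Chernoff bound shows that all communities have at least $D+2$ nodes with probability at least $1-N^{-49}$. We work on these two events.

Declare $i$ and $j$ equivalent if $|\hat\psi(i,u')-\hat\psi(j,u')|\le1/(4D)$ for every tuple $u'$ of $k-1$ distinct nodes outside $\{i,j\}$. If $z_i=z_j$, all these differences are at most $1/(5D)$.

Suppose that $z_i\neq z_j$. As $\psi$ is invariant under permutations of $[K]$, we may assume $\zeta_1=z_i$ and $\zeta'_1=z_j$. Some tuple $u'$ has labels $(\zeta_2,\dots,\zeta_k)$, and its difference is at least $3/(10D)$. So the relation is the true partition. ∎

**Lemma 9.** *Let $\phi$ be $\mathcal F_S$-measurable. Let $\hat\phi$ be computed from the graph on $S\sqcup W$ by a circuit of size $s'$. Either some probe of size $O(s')$ has advantage at least $1/2$, or*
$$\big\|\phi-\mathbb E[\phi\,|\,A[S]]\big\|^2\le8\,\|\hat\phi-\phi\|^2.$$

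*Proof.* Fix a value $y$ of $A[S]$, and let $\hat\phi_y$ be $\hat\phi$ with these inputs fixed to $y$. Given $z_S$, the graph $A[S]$ is independent of all other edges. Hence
$$\eta(\zeta)^2:=\mathbb E\big[(\hat\phi_y-\phi(\zeta,y))^2\,\big|\,z_S=\zeta\big]=\mathbb E\big[(\hat\phi-\phi)^2\,\big|\,z_S=\zeta,\ A[S]=y\big].$$
Given $z_S=\zeta$, the variable $\hat\phi_y$ is within $2\eta(\zeta)$ of $\phi(\zeta,y)$ with probability at least $3/4$. So, if $|\phi(\zeta,y)-\phi(\zeta',y)|>2\eta(\zeta)+2\eta(\zeta')$ for some $y,\zeta,\zeta'$, thresholding $\hat\phi_y$ gives a probe of advantage at least $1/2$.

Otherwise, draw $\zeta,\zeta'$ independently from the law of $z_S$ given $A[S]=y$. Then
$$\mathrm{var}(\phi\,|\,A[S]=y)=\tfrac12\mathbb E\big[(\phi(\zeta,y)-\phi(\zeta',y))^2\big]\le8\,\mathbb E[\eta(\zeta)^2].$$
Averaging over $y$ concludes the proof. ∎

### C.3 A dominant level is close to that of a polynomial

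Call $g$ *admissible* if $\max_j\theta^jw_j(g)\geq N^{-2D}$, and $g$ is either $f-\Pi_Df$ or a unit vector of $\mathcal P_D$. Every unit vector of $\mathcal P_D$ is admissible, because $\theta^D/(D+1)\geq N^{-2D}$.

**Lemma 10.** *Suppose that item (i) of Theorem 3 fails. If $g$ is admissible and has a dominant level $k\le D$, there is $h\in\mathcal P_k$ such that*
$$\|h_{(k)}-g_{(k)}\|\le\tfrac12\|g_{(k)}\|.$$

*Proof.* Write $w_j=w_j(g)$, and note that $w_k\geq N^{-2D}$.

**Step 1: Estimating $g_S$.** Fix $S$ with $|S|=k$. Let $\pi_i$ be the uniform law on $\{i\}\times[M]$. Define signed measures on $S\sqcup W$ by
$$\nu_i=\mathbf 1_{\{i\}}-\pi_i\quad(i\in S),\qquad\nu_i=\pi_i\quad(i\notin S).$$
Their supports are disjoint. For $u=(u_1,\dots,u_n)$ in the product of the supports, let $g[u]$ be the value of $g$ when node $u_i$ plays the role of $i$. The statistic
$$\Phi_S=\sum_u g[u]\prod_{i=1}^n\nu_i(u_i)$$
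depends only on the graph. Since $\nu_i$ has total mass $0$ for $i\in S$ and $1$ otherwise,
$$\Phi_S=\sum_{U\supset S}\ \sum_{u_U}g_U[u_U]\prod_{i\in U}\nu_i(u_i).$$

Distinct pairs $(U,u_U)$ involve distinct node sets, so the variables $g_U[u_U]$ are orthogonal. One of the terms is $g_S$ itself. Also, $\sum_w\nu_i(w)^2$ equals $1+1/M$ for $i\in S$ and $1/M$ otherwise. Therefore
$$\|\Phi_S-g_S\|^2=(1+1/M)^k\sum_{U\supset S}M^{-|U\setminus S|}\|g_U\|^2-\|g_S\|^2.$$
Dominance gives $w_{k+j}\le\theta^{-j}w_k$. Summing over $S$, we obtain
$$\begin{aligned}\sum_{|S|=k}\|\Phi_S-g_S\|^2&=(1+1/M)^k\sum_{j\geq0}\binom{k+j}kM^{-j}w_{k+j}-w_k\\&\le\Big[(1+1/M)^k\Big(1-\frac1{M\theta}\Big)^{-k-1}-1\Big]w_k\ \le\ \frac{w_k}{250}.\end{aligned}\tag{7}$$

**Step 2: Computing the estimate.** Let $P\in\mathcal P_D$. Given $z$, expand $P$ in the orthonormal basis formed by products of the variables $(A_{ij}-Q_{ij})/\sqrt{Q_{ij}(1-Q_{ij})}$. At most $n^{2D^2}$ products occur, and each is bounded by $n^{bD^2/2}$. Cauchy–Schwarz and averaging over $z$ give
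$$\|P\|_\infty^2\le n^{(b+2)D^2}\|P\|^2.$$
By Möbius inversion, the monomial coefficients of $P$ are bounded by $2^{D^2}\|P\|_\infty$.

Since $\|\Pi_Df\|\le1$, it follows that $\|g\|_\infty\le N^{O(bD^2)}$. After rounding the coefficients, $g$ can be evaluated within $N^{-10D}$ by a circuit of size $sN^{O(bD^2)}$.

Now $\Phi_S$ is the mean of $\pm2^kg[u]$ for a random choice of $u$, with a sign determined by $u$. Average $N^{O(bD^2)}$ independent draws, and fix the draws so that the mean squared error is at most its expectation. This gives a circuit $\hat\phi_S$ of size $sN^{O(bD^2)}$ with $\|\hat\phi_S-\Phi_S\|^2\le N^{-4D}$.

These errors sum to at most $N^{-3D}\le w_k/250$. With (7), we get
$$\sum_{|S|=k}\|\hat\phi_S-g_S\|^2\le4w_k/250.$$

**Step 3: Removing the labels.** If $c$ is large enough, Lemma 8 and the failure of (i) exclude the first alternative of Lemma 9. So the functions $h^S=\mathbb E[g_S\,|\,A[S]]$ satisfy
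$$\sum_{|S|=k}\|h^S-g_S\|^2\le32w_k/250\le w_k/4.$$
Let $h=\sum_{|S|=k}h^S\in\mathcal P_k$. Then $h_{(k)}-g_{(k)}=\sum_{|S|=k}(h^S-g_S)_S$. The terms are orthogonal, and projections do not increase norms. The lemma follows. ∎

### C.4 Conclusion

Suppose that (i) fails. We prove the following claim by induction on $k=-1,\dots,D$.

*An admissible $g$ orthogonal to $\mathcal P_k$ has no dominant level at most $k$.*

There is nothing to prove for $k=-1$. Assume the claim for $k-1$, and let $g$ be a counterexample for $k$. By the induction hypothesis, $k$ is a dominant level of $g$.

Take $h$ from Lemma 10, and set $h'=h-\Pi_{k-1}h$. Then $h'\in\mathcal P_k$ and $h'_{(k)}=h_{(k)}\neq0$. The induction hypothesis also applies to $h'/\|h'\|$. As $h'$ has no component above level $k$, its dominant level is $k$.

Thus both $g$ and $h'$ satisfy $w_j\le\theta^{k-j}w_k$ for $j<k$. Since $g$ is orthogonal to $\mathcal P_k$,
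$$0=\langle g,h'\rangle\geq\langle g_{(k)},h_{(k)}\rangle-\frac\theta{1-\theta}\|g_{(k)}\|\,\|h_{(k)}\|\geq\Big(\frac12-\frac14\cdot\frac32\Big)w_k(g)>0.$$
This contradiction proves the claim.

Now take $g=f-\Pi_Df$, so that $\|g\|\le1$. If $g$ is admissible, its dominant levels exceed $D$, and hence $\max_j\theta^jw_j(g)\le\theta^{D+1}$. If it is not admissible, the same bound holds because $N^{-2D}\le\theta^{D+1}$. For $T\in\mathcal H_m$, we conclude that
$$\big|\mathbb E[f(T-\Pi_DT)]\big|=|\langle g,T\rangle|\le\|T\|\Big(\sum_{j\le m}\theta^{D+1-j}\Big)^{1/2}\le2\theta^{(D+1-m)/2}\|T\|.\qquad∎$$

## Appendix D. The almost orthonormal basis and preliminary results

### D.1 Low-degree projections

From now on, $D$ is a constant. For an edge set $G$ with connected components $G_1,\dots,G_l$, define
$$\mu_G=\mathbb E[Y_G],\qquad\sigma_G^2=\mathbb E[Y_G^2],\qquad h_G=\prod_{i=1}^l(Y_{G_i}-\mu_{G_i}),$$
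with $h_\emptyset=1$. By triangularity, the $h_G$ with $|V(G)|\le D$ form a basis of $\mathcal P_D$.

If $G$ is connected with $v$ nodes and $e$ edges, then $\mu_G=\lambda^eK^{1-v}$. For $q<p\le1/4$, we have $Q_{ij}/2\le\mathbb E[Y_{ij}^2|z]\le Q_{ij}$, and hence $\sigma_G^2\asymp\mathbb E[Q_G]$.

The centering is that of [CGGV25], and the normalization is that of [CGV25]. The latter paper proves almost orthonormality for invariant polynomials with two distinguished nodes. We need a version without invariance, which has a short proof at constant degree.

**Proposition 11.** *Suppose that $q<p\le1/4$ and that*
$$\rho:=\sup_{1\le r\le D^2}\min\Big\{\frac{n\lambda^r}K,\ \frac{n\lambda^{2r}}{K^2q^r}\Big\}\le1.$$
*Then the Gram matrix of $(h_G/\sigma_G)_{|V(G)|\le D}$ is within $O_D(\sqrt\lambda+\sqrt\rho)$ of the identity in operator norm.*

When $\beta>\beta_c$, we have $\rho\lesssim n^{-\delta}$, uniformly over the models $\mathbb P_t$ with $0<t\le1$. So, uniformly in $t$ and $T$,
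$$\|\Pi_DT\|^2=(1+o(1))\sum_{|V(G)|\le D}\frac{\mathbb E[Th_G]^2}{\sigma_G^2}.\tag{8}$$

*Proof.* **Step 1: Integrating out nodes.** For $S\subset V(G)$ and $j=|V(G)\setminus S|$, we claim that
$$\|\mathbb E[h_G|\mathcal F_S]\|^2\lesssim(\rho/n)^j\sigma_G^2.\tag{9}$$
Both sides factorize over components, so we may take $G$ connected. The cases $S=\emptyset$ and $j=0$ are immediate.

Otherwise, let $F$ be the set of edges of $G$ not contained in $S$. Every node outside $S$ is joined to $S$ by a path in $F$. Hence $|F|\geq j$, and $\xi:=\mathbb E[X_F|z_S]\le K^{-j}$. Since $\mathbb E[Y_G|\mathcal F_S]=\lambda^{|F|}\xi\,Y_{G\setminus F}$, the left side of (9) is at most $\lambda^{2|F|}\mathbb E[\xi^2Q_{G\setminus F}]$.

We bound this quantity in two ways. The first uses $\xi^2\le K^{-j}\xi$ and $\lambda^{|F|}X_F\le Q_F$. The second uses $\xi^2\le K^{-2j}$ and $q^{|F|}\le Q_F$. Together they give
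$$\lambda^{2|F|}\mathbb E[\xi^2Q_{G\setminus F}]\le\min\Big\{\frac{\lambda^{|F|}}{K^j},\ \frac{\lambda^{2|F|}}{K^{2j}q^{|F|}}\Big\}\,\mathbb E[Q_G].$$
Taking $r=|F|/j$ proves (9).

**Step 2: Passing to the top components.** Let $\tilde h_G=(h_G)_{V(G)}$, and fix coefficients $c_G$. Given $S$ and $j\geq1$, there are $O_D(n^j)$ graphs whose node set consists of $S$ and $j$ other nodes. By Cauchy–Schwarz and (9), sums over these graphs satisfy
$$\Big\|\sum c_G(h_G)_S\Big\|^2\lesssim\rho^j\sum c_G^2\sigma_G^2.$$
Components with different $S$ are orthogonal, and each $G$ occurs for at most $2^D$ sets $S$. Therefore
$$\Big\|\sum_Gc_G(h_G-\tilde h_G)\Big\|^2\lesssim\rho\sum_Gc_G^2\sigma_G^2.\tag{10}$$

**Step 3: Graphs on the same nodes.** For $G\neq G'$, the inequality $\lambda X_{ij}\le\sqrt{\lambda Q_{ij}}$ gives
$$0\le\mathbb E[Y_GY_{G'}]\le\sqrt\lambda\;\mathbb E\big[\sqrt{Q_GQ_{G'}}\big]\lesssim\sqrt\lambda\,\sigma_G\sigma_{G'}.\tag{11}$$
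With $G'=\emptyset$, this reads $\mu_G\lesssim\sqrt\lambda\sigma_G$. Expanding $h_G$ then gives $\|h_G-Y_G\|\lesssim\sqrt\lambda\sigma_G$. By (10), $\|\tilde h_G-Y_G\|\lesssim(\sqrt\lambda+\sqrt\rho)\sigma_G$.

The Gram matrix of the $\tilde h_G/\sigma_G$ is block diagonal, with one block of bounded size for each node set. By (11), each block is within $O_D(\sqrt\lambda+\sqrt\rho)$ of the identity. Combining this with (10) proves the proposition. ∎

### D.2 Optimal motifs

A graph with $v\geq2$ nodes and $e=r(v-1)$ edges is *strongly balanced* if each subgraph with $u\geq1$ nodes has at most $r(u-1)$ edges. Ruciński and Vince [RV86] proved that such a graph exists whenever $v-1\le e\le\binom v2$.

Every partition of its nodes into $\ell$ parts cuts at least $e-r(v-\ell)=r(\ell-1)$ edges. In particular, the graph is connected. This is the unrooted form of the condition imposed on motifs in [CGV25].

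**Lemma 12.** *If $G$ is connected with $v$ nodes and $e$ edges, then $n^v\mu_G^2/\sigma_G^2\lesssim n^{\gamma(v,e)}$. The two sides have the same order when $G$ is strongly balanced.*

*Proof.* Let $\mathrm{rk}(F)$ be the number of nodes of $F$ minus its number of components. Then
$$\sigma_G^2\asymp\mathbb E[Q_G]=\sum_{F\subset G}q^{e-|F|}\lambda^{|F|}K^{-\mathrm{rk}(F)}\geq\max\{q^e,\mu_G\}.$$
The upper bound follows, since $n^v\mu_G^2/\max\{q^e,\mu_G\}\asymp n^{\gamma(v,e)}$.

Let $G$ be strongly balanced, so that $|F|\le r\,\mathrm{rk}(F)$. If $\lambda\le q$, each term of the sum is at most $q^e$. Otherwise each term is at most $q^e((\lambda/q)^r/K)^{\mathrm{rk}(F)}\le\max\{q^e,\mu_G\}$, because $0\le\mathrm{rk}(F)\le v-1$. ∎

## Appendix E. Proofs of Theorems 5, 6 and 7

### E.1 Proof of Theorem 5

By symmetry of the labels, the factor of $h_G$ associated with a component has mean zero given the label of any one of its nodes. So $\mathbb E[x_{12}h_G]=0$ unless $G$ is connected and contains both $1$ and $2$. In that case it equals $(1-1/K)\mu_G$.

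Each connected shape with $v$ nodes has $\asymp n^{v-2}$ copies containing $1$ and $2$. For large $D$, (8) and Lemma 12 give
$$\mathbb E[x_{12}^2]-\mathrm{MMSE}_D=\|\Pi_Dx_{12}\|^2\asymp n^{\gamma^*-2}.$$
Choose a strongly balanced shape attaining $\gamma^*$, and let $P$ be the sum of $h_G$ over its copies containing $1$ and $2$. Proposition 11 gives $\mathbb E[x_{12}P]^2/\mathbb E[P^2]\asymp n^{\gamma^*-2}$.

Finally, clipping $f$ to $[-1,1]$ does not increase its risk. We have
$$\|f-x_{12}\|^2=\|f-\Pi_Dx_{12}\|^2+\mathrm{MMSE}_D-2\,\mathbb E[f(x_{12}-\Pi_Dx_{12})],$$
and Corollary 4 bounds the last term. ∎

### E.2 Proof of Theorem 6

Here $\beta_c=\alpha(1-\kappa)$. In (4), the first term increases with $r$ and the second decreases. They cross at $r^*=\kappa/(\alpha-\beta)>1$. Hence
$$1+\delta=\alpha r^*<2\kappa,\qquad m^*=1+1/\delta.$$

**Lower bound.** For a set $R$ of $m$ nodes, let $T_R$ be the indicator that their labels are equal. If a component of $G$ misses $R$, then $\mathbb E[T_Rh_G]=0$.

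Otherwise, view $G$ as a graph on $V(G)\cup R$, with $v\geq m$ nodes, $e$ edges and $l$ components. Isolated nodes count as components, with $\mu=\sigma=1$. When $h_G$ is expanded, each term of $\mathbb E[T_Rh_G]$ has absolute value at most $\lambda^eK^{1-v}$.

There are $O(n^v)$ pairs $(R,G)$ of a given shape. If the components $G_i$ have $v_i$ nodes, Lemma 12 and (6) bound the total contribution of these pairs to (8) by a constant times
$$K^{-2(l-1)}\prod_{i=1}^l\frac{n^{v_i}\mu_{G_i}^2}{\sigma_{G_i}^2}\lesssim n^{1-(2\kappa-1)(l-1)-\delta(v-l)}\le n^{1-\delta(m-1)}.$$
The last step uses $\delta<2\kappa-1$. So $\sum_R\|\Pi_DT_R\|^2=o(1)$ when $m>m^*$.

Let $f_R$ be the indicator that the algorithm outputs $R$. Then $\sum_R\mathbb E[f_R^2]\le1$. By Corollary 4 with $C=m+1$ and Cauchy–Schwarz, the success probability is
$$\sum_R\mathbb E[f_RT_R]\le\Big(\sum_R\|\Pi_DT_R\|^2\Big)^{1/2}+\frac1n=o(1).$$

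**Algorithm.** The assumptions give $m-1\le m/\alpha\le\binom m2$. Take a strongly balanced graph $G$ with $m$ nodes and $m/\alpha=r(m-1)$ edges. Since $m<m^*$, we have $r>r^*$. List the copies of $G$ in the observed graph, and output the nodes of a uniformly chosen one.

Let $Z$ count the copies whose labels are all equal, and let $Z'$ count the others. As $p\sim\lambda$,
$$\mathbb EZ\asymp n(np^r/K)^{m-1}\asymp n^{\kappa(1-m/m^*)}\to\infty.$$
Node-disjoint copies are independent, and two copies sharing $u$ nodes share at most $r(u-1)$ edges. Hence
$$\frac{\mathrm{var}(Z)}{(\mathbb EZ)^2}\lesssim\max_{1\le u\le m}\frac1{n(np^r/K)^{u-1}}\lesssim\frac1n+\frac1{\mathbb EZ}\to0.$$
A copy with $\ell\geq2$ distinct labels has at least $r(\ell-1)$ edges between communities. Since $r>r^*$,
$$\frac{\mathbb EZ'}{\mathbb EZ}\lesssim\max_{2\le\ell\le m}\big(K(q/p)^r\big)^{\ell-1}\to0.$$
So $Z'/Z\to0$ in probability, and the algorithm succeeds. ∎

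### E.3 Proof of Theorem 7

**The threshold.** If $\kappa\le1/2$, the triangle term in (3) equals $\beta_c+\kappa/3$. If $\kappa>1/2$, take $v$ large and $e=\lceil v/\alpha\rceil$. This term exceeds $\beta_c$, because $(1-\kappa)(\alpha e-v)<\kappa$. So $\beta_d>\beta_c$.

By (5) with $r=e/v$, every term of (3) is at most $\beta_c+\kappa/e$. The maximum is therefore attained. Finally, $\gamma(v,e)$ has the sign of the corresponding term of (3) minus $\beta$. Hence $\gamma^\circ$ has the sign of $\beta_d-\beta$.

**Lower bound.** Under $\mathbb P_t$, the edge probabilities are $Q_{ij}=q_0+t\lambda x_{ij}$. The score of the joint law of $(z,A)$ is
$$T_t=\lambda\sum_{i<j}x_{ij}\,\frac{A_{ij}-Q_{ij}}{Q_{ij}(1-Q_{ij})}\in\mathcal H_2.$$
Its terms are orthogonal, so $\|T_t\|^2\le n^3$ for large $n$. Corollary 4 gives
$$\Big|\frac d{dt}\mathbb E_tf\Big|=|\mathbb E_t[fT_t]|\le\|\Pi_DT_t\|+n^{3/2-C}.\tag{12}$$

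Fix $t>0$, and use the basis and moments of the model $\mathbb P_t$. Conditioning on $z$ and using multilinearity,
$$\mathbb E_t[T_th_G]=\lambda\sum_{ij\in G}\mathbb E_t\Big[x_{ij}\,\frac{\partial h_G}{\partial A_{ij}}\Big].$$
If $G$ is disconnected, each term contains an independent centered factor, and so vanishes. If $G$ is connected with $v$ nodes and $e$ edges, then
$$\mathbb E_t[x_{ij}Y_{G\setminus ij}]=(t\lambda)^{e-1}\big(K^{1-v}-K^{-1-\mathrm{rk}(G\setminus ij)}\big),$$
which is zero when $ij$ is a bridge.

Thus only connected graphs with $e\geq v\geq3$ contribute, and they satisfy $|\mathbb E_t[T_th_G]|\le e\mu_G/t$. Here $\mu_G=t^e\lambda^eK^{1-v}$ and $\sigma_G^2\gtrsim\max\{q^e,\mu_G\}$. By (8),
$$\|\Pi_DT_t\|^2\lesssim\max_{e\geq v\geq3}t^{e-2}n^{\gamma(v,e)}\le n^{\gamma^\circ}.$$
Choose $C$ large and integrate (12) over $t\in[0,1]$.

**Algorithm.** Take a strongly balanced graph $G$ with $e\geq v$ and $\gamma(v,e)>0$. Let $Z$ be the sum of $Y_{G'}$ over the $L\asymp n^v$ copies $G'$ of $G$ in the complete graph. Proposition 11 gives
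$$\mathbb E_1Z=L\mu_G,\qquad\mathrm{var}_1(Z)\lesssim n^v\sigma_G^2.$$

Under $\mathbb P_0$, the variables $Y_{ij}=(A_{ij}-q_0)+\lambda/K$ are independent. So $\mathbb E_0Z=L(\lambda/K)^e\le L\mu_G/K$. The condition $\beta>\beta_c$ implies $q_0\sim q$ and $n\lambda^2/(K^2q)\to0$. Expanding in the centered variables gives
$$\mathrm{var}_0(Z)\lesssim n^vq^e\max_{\emptyset\neq F\subset G}n^{v-|V(F)|}\Big(\frac{\lambda^2}{K^2q}\Big)^{e-|F|}\lesssim n^vq^e\lesssim n^v\sigma_G^2,$$
where we used $e-|F|\geq v-|V(F)|$, which holds because $G$ is connected.

By Chebyshev's inequality and Lemma 12, the test that compares $Z$ with $L\mu_G/2$ has error $O(n^{-\gamma(v,e)})=o(1)$ under both laws. ∎
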